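# A short proof of the saddle point theorem for variable-mass optimal transport

Claude

*Autonomous unpublished manuscript*

Variable-mass optimal transport compares two finite sets of points while letting the transported masses vary under quadratic penalties. Koehl, Delarue, and Orland attach an effective free energy to this problem. Their main theorem states that this function has a negative-definite Hessian and that its saddle point equations have a unique solution. We prove the theorem with one substitution, which turns the free energy into a sum of functions of one variable. Both conclusions can be read from this sum, with no mixed derivative to compute and no duality theorem to invoke. The proof covers all real cost matrices, positive penalty weights, and positive temperatures. It includes the existence of the solution, which the original argument omits and which holds exactly when at least one of the two sets has more than one point. Under that condition, the same substitution shows that the mean-field energy and free energy converge monotonically to the optimal transport cost as the temperature goes to zero.

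## I. INTRODUCTION

Optimal transport (OT) measures the difference between two distributions by the least cost of moving one onto the other [1,2]. In its classical form it moves all the available mass, which is unsuitable when only parts of the distributions correspond. A common remedy is to let the marginals of the transport plan vary, at a price [3,4]. We consider the theorem that underlies one method for solving such problems.

### A. Transport at finite temperature

Kosowsky and Yuille [5] used statistical physics to replace the assignment problem with the optimization of a smooth effective energy. Koehl, Delarue, and Orland developed a related method for balanced OT [6,7] and then for variable-mass OT (VMOT) [8]. Their algorithm solves a system of saddle point equations at a sequence of decreasing temperatures. Theorem 1 of Ref. [8] asserts that each of these systems has a unique solution, because the effective free energy has a negative-definite Hessian.

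The proof, in Appendix B of Ref. [8], computes six families of second derivatives, expands the associated quadratic form, regroups it into squares, and examines one remaining direction separately. This shows that there is at most one solution. It does not show that there is one, since a strictly concave function need not have a critical point. We know of no other proof written for this theorem.

### B. General approaches to existence

There are three standard routes to existence in problems of this kind.

The first uses exponential families [9,10]. One identifies the free energy, up to scale and an additive constant, with a multivariate cumulant function. One then checks that the family is minimal and that the prescribed mean is an interior point of the set of possible means. A general theorem on the range of the mean map (Theorem 3.3 of Ref. [10]) supplies the solution.

The second maximizes an entropy over the transport plans, excludes maximizers on the boundary, and introduces Lagrange multipliers. Barvinok and Hartigan [11] argue in this way for polytopes. The entropy needed here is, up to sign, the Cramér function of the uniform distribution, which is given only implicitly [12].

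The third uses convex duality. Nenna, Pegon, and Tocquec [13] treat discrete unbalanced OT with the usual entropic regularization by constructing a primal minimizer and applying subdifferential calculus. They also prove that their dual functional is coercive, by a case analysis along subsequences.

### C. Our contribution

We prove the theorem of Ref. [8], including existence, without any of these constructions. We eliminate the linear term of the free energy by averaging over all pairs of points. What remains, after a change of sign, is a sum of one-dimensional potential wells. The wells have positive curvature, which gives the sign of the Hessian. They also rise on both sides, which gives the solution. The only exception occurs when both sets consist of one point, and in that case no solution exists. Table I compares the two proofs.

TABLE I. Two proofs of the saddle point theorem.

| Step | Ref. [8], Appendix B | Appendix A below |
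|---|---|---|
| Curvature in one variable | Sign of an explicit expression, stated without proof | A variance |
| Hessian | Six families of entries, expanded and regrouped | Obtained from a diagonal matrix |
| Definiteness | One direction treated separately | The substitution is injective |
| Existence | Not addressed | Each well rises on both sides |

The ingredients are classical. The expression of curvature as a variance is basic to exponential families [9,10]. Averaging over pairs amounts to inserting the uniform transport plan, and the use of a strictly feasible point to control multipliers goes back to Slater [14]. Our contribution is to combine these ideas in one identity that yields the whole theorem.

Section II gives the definitions and the statements, and Sec. III discusses their scope. Appendix A proves the theorem. Appendix B, on which the theorem does not depend, derives the monotone convergence asserted in Property 3 of Ref. [8].

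## II. THE EFFECTIVE FREE ENERGY AND ITS SADDLE POINT

Let $S_1$ and $S_2$ be sets of $N_1\geqslant1$ and $N_2\geqslant1$ points, indexed by $k$ and $l$, and put $N=N_1N_2$. The data are a real cost matrix $C$ and weights $\alpha_1(k)>0$ and $\alpha_2(l)>0$. In Ref. [8] these weights are $\alpha_i=\tau_i/\rho_i^2$, where the $\rho_i$ are reference masses and the $\tau_i$ are positive parameters.

A *plan* is a nonnegative $N_1\times N_2$ matrix $G$ whose entries sum to 1. Its marginals are $m_1(k)=\sum_lG(k,l)$ and $m_2(l)=\sum_kG(k,l)$, and its energy is

$$U(G)=\sum_{kl}C(k,l)G(k,l)+\sum_k\alpha_1(k)m_1^2(k)+\sum_l\alpha_2(l)m_2^2(l).\tag{1}$$

The VMOT cost $d_u$ is the minimum of $U$ over all plans.

The finite-temperature problem involves two smooth functions on $\mathbb R$,

$$\psi(s)=\ln\int_0^1e^{-sg}\,dg=\ln\frac{1-e^{-s}}{s},\qquad \phi(s)=-\psi'(s)=\frac1s-\frac1{e^s-1},\tag{2}$$

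with $\psi(0)=0$ and $\phi(0)=1/2$. For $(\boldsymbol\lambda,\boldsymbol\mu,x)\in\mathbb R^{N_1}\times\mathbb R^{N_2}\times\mathbb R$, write

$$t_{kl}=C(k,l)+\lambda(k)+\mu(l)+x.\tag{3}$$

At inverse temperature $\beta>0$, the effective free energy [Eq. (31) of Ref. [8]] is

$$F_\beta(\boldsymbol\lambda,\boldsymbol\mu,x)=-x-\sum_k\frac{\lambda^2(k)}{4\alpha_1(k)}-\sum_l\frac{\mu^2(l)}{4\alpha_2(l)}-\frac1\beta\sum_{kl}\psi(\beta t_{kl}).\tag{4}$$

The saddle point equations [Eqs. (33) of Ref. [8]] say that $\nabla F_\beta=0$:

$$\sum_l\phi(\beta t_{kl})=\frac{\lambda(k)}{2\alpha_1(k)}\quad\forall\,k,\qquad
\sum_k\phi(\beta t_{kl})=\frac{\mu(l)}{2\alpha_2(l)}\quad\forall\,l,\qquad
\sum_{kl}\phi(\beta t_{kl})=1.\tag{5}$$

**Theorem 1.** *Let $C$ be real, and let $\beta$ and all the weights $\alpha_1(k)$, $\alpha_2(l)$ be positive. At every point, $F_\beta$ has a negative-definite Hessian, so $F_\beta$ is strictly concave. If $N\geqslant2$, Eqs. (5) have exactly one solution, and it is the global maximizer of $F_\beta$. If $N=1$, they have none.*

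*Proof.* The complete argument is in Appendix A.

The condition $N\geqslant2$ is not stated in Ref. [8], but the last assertion shows that it is necessary. It excludes only the problem with a single possible plan.

For $N\geqslant2$, the solution of Eqs. (5) defines a plan $G_\beta(k,l)=\phi(\beta t_{kl})$. The mean-field energy and free energy are

$$U_\beta^{\rm MF}=U(G_\beta),\qquad F_\beta^{\rm MF}=\max F_\beta .\tag{6}$$

The next statement is Property 3 of Ref. [8], with an error bound added.

**Property 1.** *Under the assumptions of Theorem 1, with $N\geqslant2$, both $F_\beta^{\rm MF}$ and $U_\beta^{\rm MF}$ are nonincreasing in $\beta$ and tend to $d_u$ as $\beta\to\infty$. Moreover,*

$$0\leqslant U_\beta^{\rm MF}-d_u\leqslant N/\beta.\tag{7}$$

*Proof.* The argument is given in Appendix B.

## III. DISCUSSION

In Eq. (4), existence is not apparent because $x$ has no quadratic penalty. The variable $x$ is confined on one side by the linear term and on the other side by the $N$ terms containing $\psi$. The substitution in Appendix A shares the linear term equally among those $N$ terms, so that each confines its own variable on both sides.

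This confinement is only linear, since $\partial F_\beta/\partial x$ lies between $-1$ and $N-1$. The Hessian therefore has no negative-definite upper bound that is uniform over the whole space. The words "strongly concave" in the abstract of Ref. [8] should be understood in the pointwise sense of Theorem 1.

The proof of concavity, existence, and uniqueness uses only two facts about the smooth function $\psi$: that $\psi''>0$, and that $1/N$ lies strictly between the limits of $-\psi'$ at $\pm\infty$. For $N\geqslant2$ it therefore applies equally to $\psi(s)=e^{-s}$, which corresponds to entropic regularization [15], and to $\psi(s)=\ln(1+e^{-s})$, which arises for binary plans [16].

All our statements concern the effective free energy and its saddle point. We make no claim about the exact Gibbs averages from which Ref. [8] starts. In particular, that paper obtains the zero-temperature limit by asserting that the saddle point approximation becomes exact, whereas Appendix B obtains it directly.

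## APPENDIX A: PROOF OF THEOREM 1: THE FREE ENERGY AS A SUM OF WELLS

Differentiation of the integral in Eq. (2) shows that $\phi(s)$ and $\psi''(s)$ are the mean and the variance of the density proportional to $e^{-sg}$ on $[0,1]$. Hence $0<\phi<1$ and $\psi''>0$.

Let $\bar C$ be the mean entry of $C$. Averaging Eq. (3) over all pairs $(k,l)$ gives

$$x=\frac1N\sum_{kl}t_{kl}-\frac1{N_1}\sum_k\lambda(k)-\frac1{N_2}\sum_l\mu(l)-\bar C.\tag{A1}$$

Substituting this into the first term of Eq. (4) yields

$$\bar C-F_\beta=\sum_k\left[\frac{\lambda^2(k)}{4\alpha_1(k)}-\frac{\lambda(k)}{N_1}\right]+\sum_l\left[\frac{\mu^2(l)}{4\alpha_2(l)}-\frac{\mu(l)}{N_2}\right]+\sum_{kl}\left[\frac{t_{kl}}N+\frac{\psi(\beta t_{kl})}\beta\right].\tag{A2}$$

Each bracket is a function of one coordinate of $(\boldsymbol\lambda,\boldsymbol\mu,\mathbf t)$. The affine map $(\boldsymbol\lambda,\boldsymbol\mu,x)\mapsto(\boldsymbol\lambda,\boldsymbol\mu,\mathbf t)$ is injective, because Eq. (A1) recovers $x$. Let $L$ be its linear part.

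*Concavity.* Each bracket has a positive second derivative. The Hessian of $F_\beta$ is thus $-L^TDL$, where $D$ is diagonal with positive diagonal entries. It is negative-definite because $L$ is injective. So $F_\beta$ is strictly concave and has at most one critical point.

*Existence.* Let $N\geqslant2$. Each bracket tends to $+\infty$ at both ends of the real line. Indeed, those of the first two kinds are parabolas, and those of the third kind have slope $1/N-\phi(\beta t_{kl})$. By Eq. (2), this slope tends to $1/N>0$ at $+\infty$ and to $1/N-1<0$ at $-\infty$. In particular each bracket is bounded below, so the sum tends to $+\infty$ as $\|(\boldsymbol\lambda,\boldsymbol\mu,\mathbf t)\|\to\infty$. Since $L$ is injective, $F_\beta\to-\infty$ as $\|(\boldsymbol\lambda,\boldsymbol\mu,x)\|\to\infty$. Thus $F_\beta$ attains its maximum, and Eqs. (5) hold at the maximizer.

If $N=1$, the last of Eqs. (5) contradicts $\phi<1$. ∎

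## APPENDIX B: PROOF OF PROPERTY 1: MONOTONICITY AND THE ZERO-TEMPERATURE LIMIT

We repeat the substitution with an arbitrary plan in place of the uniform one. This gives a variational formula, to which the usual arguments for barrier methods [17,18] apply.

*A variational formula.* Call a plan *positive* if all its entries are positive. Since $N\geqslant2$, these entries are then also less than 1. The plan $G_\beta$ is positive because $\phi>0$.

Let $G$ be a positive plan. Averaging Eq. (3) with weights $G(k,l)$ gives

$$x=\sum_{kl}G(k,l)[t_{kl}-C(k,l)]-\sum_km_1(k)\lambda(k)-\sum_lm_2(l)\mu(l).$$

We substitute this into Eq. (4) and complete the squares:

$$\begin{aligned}U(G)-F_\beta={}&\sum_k\frac{[\lambda(k)-2\alpha_1(k)m_1(k)]^2}{4\alpha_1(k)}+\sum_l\frac{[\mu(l)-2\alpha_2(l)m_2(l)]^2}{4\alpha_2(l)}\\&+\frac1\beta\sum_{kl}\big[G(k,l)\,\beta t_{kl}+\psi(\beta t_{kl})\big].\end{aligned}\tag{B1}$$

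For $0<p<1$, the convex function $s\mapsto ps+\psi(s)$ is minimal where $\phi(s)=p$. Such a point exists because $\phi$ decreases continuously from 1 to 0. Denote the minimum value by $\sigma(p)$. Taking $s=0$ shows that $\sigma(p)\leqslant0$, and so $S(G)=\sum_{kl}\sigma(G(k,l))\leqslant0$.

Now evaluate Eq. (B1) at the solution of Eqs. (5). The right side is at least $S(G)/\beta$. Equality holds for $G=G_\beta$, since the squares then vanish and each remaining term is at its minimum. Therefore

$$F_\beta^{\rm MF}=\min_{G\ \text{positive}}\left[U(G)-\frac{S(G)}\beta\right],\quad\text{and the minimum is attained at }G_\beta.\tag{B2}$$

*Monotonicity.* As $S\leqslant0$, Eq. (B2) shows that $F_\beta^{\rm MF}$ is nonincreasing. For $\beta<\gamma$, it also gives

$$\beta U(G_\beta)-S(G_\beta)\leqslant\beta U(G_\gamma)-S(G_\gamma),\qquad
\gamma U(G_\gamma)-S(G_\gamma)\leqslant\gamma U(G_\beta)-S(G_\beta).$$

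The sum of these inequalities is $(\gamma-\beta)(U_\gamma^{\rm MF}-U_\beta^{\rm MF})\leqslant0$.

*Limits.* For every positive plan $G$, Eq. (B2) and $S\leqslant0$ give

$$d_u\leqslant U_\beta^{\rm MF}\leqslant F_\beta^{\rm MF}\leqslant U(G)-S(G)/\beta.$$

Let $\beta\to\infty$, and then let $G$ approach a minimizer $G^*$ of $U$ through positive plans. Both mean-field quantities tend to $d_u$.

*Error bound.* The function $U$ is convex. By Eqs. (5), its gradient at $G_\beta$ has entries $C(k,l)+\lambda(k)+\mu(l)=t_{kl}-x$. Since $G_\beta$ and $G^*$ have the same total mass,

$$U(G_\beta)-U(G^*)\leqslant\sum_{kl}t_{kl}\,[\phi(\beta t_{kl})-G^*(k,l)].\tag{B3}$$

For $s\neq0$ and $0\leqslant p\leqslant1$, Eq. (2) gives

$$s[\phi(s)-p]=1-\frac{s}{e^s-1}\,(1-p+pe^s)\leqslant1,$$

and the bound $s[\phi(s)-p]\leqslant1$ also holds at $s=0$. Each of the $N$ terms in Eq. (B3) is therefore at most $1/\beta$, which proves Eq. (7). ∎

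---

[1] C. Villani, *Topics in Optimal Transportation* (American Mathematical Society, Providence, RI, 2003).

[2] G. Peyré and M. Cuturi, Found. Trends Mach. Learn. **11**, 355 (2019).

[3] T. Georgiou, J. Karlsson, and S. Takyar, IEEE Trans. Signal Process. **57**, 859 (2009).

[4] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard, J. Funct. Anal. **274**, 3090 (2018).

[5] J. J. Kosowsky and A. L. Yuille, Neural Netw. **7**, 477 (1994).

[6] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. Lett. **123**, 040603 (2019).

[7] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **100**, 013310 (2019).

[8] P. Koehl, M. Delarue, and H. Orland, Physics approach to the variable-mass optimal-transport problem, Phys. Rev. E **103**, 012113 (2021).

[9] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory* (Wiley, Chichester, 1978).

[10] M. J. Wainwright and M. I. Jordan, Found. Trends Mach. Learn. **1**, 1 (2008).

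[11] A. Barvinok and J. Hartigan, Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes, arXiv:0903.5223.

[12] Y. Vaisbourd, R. Choksi, A. Goodwin, T. Hoheisel, and C.-B. Schönlieb, Maximum entropy on the mean and the Cramér rate function in statistical estimation and inverse problems: Properties, models, and algorithms, arXiv:2211.05205.

[13] L. Nenna, P. Pegon, and L. Tocquec, Convergence rates for regularized unbalanced optimal transport: The discrete case, arXiv:2507.07917, Proposition 2.3 and Lemma 3.2.

[14] M. Slater, *Lagrange Multipliers Revisited*, Cowles Commission Discussion Paper, Mathematics 403 (1950).

[15] M. Cuturi, in *Advances in Neural Information Processing Systems 26* (Curran, Red Hook, NY, 2013), pp. 2292–2300.

[16] P. Koehl and H. Orland, Phys. Rev. E **103**, 042101 (2021).

[17] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques* (Wiley, New York, 1968).

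[18] S. Boyd and L. Vandenberghe, *Convex Optimization* (Cambridge University Press, Cambridge, 2004), Chap. 11.
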